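# BOOLEAN COMPRESSED SENSING: THE EXACT THRESHOLD OF LP RELAXATION OVER INCOHERENT DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many tests the linear programming (LP) relaxation needs in noiseless non-adaptive group testing, when the pooling matrix is optimized over all *incoherent* matrices. These are the matrices whose rows, and whose columns, have small pairwise overlaps. They include, with high probability, the Bernoulli, constant column weight and spatially coupled designs. For $K=\lceil N^\theta\rceil$ uniformly placed faulty items out of $N$, with $0<\theta<1$, we give a single-letter variational formula for the threshold. Below it LP fails with probability tending to one on every incoherent matrix, and above it LP succeeds on a suitable one. For $\theta\le0.43$ the resulting capacity is a constant between $0.767$ and $0.8$ bits per test. It exceeds the rate $\ln 2$ that LP inherits from the definite defectives algorithm, but falls short of the counting bound. For $\theta\ge0.475$ the threshold is optimal among all designs and all decoders.

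***Index Terms***— group testing, LP relaxation, incoherence, screening capacity, phase transition

## 1. INTRODUCTION

Group testing, which goes back to Dorfman [1], looks for a few faulty items by testing pools. Each test reports whether its pool contains a faulty item. Malioutov and Malyutov [2] proposed to decode by relaxing the underlying set cover problem to a linear program, as basis pursuit does in compressed sensing. The method did very well in their simulations, and they asked for tight bounds on the number of tests that it requires.

The information-theoretic side of the problem is now understood. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [3] found the optimal number of tests, and attained it with a spatially coupled design and a decoder tailored to it. Much less is known about LP. The best guarantee that we know of is that it succeeds whenever the simple definite defectives (DD) algorithm does [4]. This leaves open whether a good design makes LP optimal, and it gives no lower bound specific to LP.

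In this paper we settle both points for incoherent matrices, in the noiseless model with polynomial sparsity. The main work is a converse that holds for every individual matrix in the class. It assumes no randomness, regularity or symmetry of the matrix. A separation argument shows that either there is a fractional solution better than the truth, or the number of tests obeys a single-letter bound. The separating hyperplane also suggests the design and the dual witness that attain the bound. In the sparse regime, the best incoherent design lets LP beat the DD rate, yet it still needs over 25% more tests than the optimum.

Section 2 fixes notation and reviews earlier work, and Section 3 states the threshold. Sections 4 and 5 prove the lower and upper bounds, and Section 6 evaluates the formula.

## 2. COMBINATORIAL GROUP TESTING

Fix $\theta\in(0,1)$, and let $K=\lceil N^\theta\rceil$ and $\ell=\ln N$. The faulty set $D$ is a uniformly random $K$-subset of $\{1,\dots,N\}$, with indicator vector $\mathbf x^*$. The design is an $M\times N$ binary matrix $A$. We write $A_t$ for the pool of test $t$, and $\partial j$ for the set of tests containing item $j$. The outcome is $y_t=1$ if $A_t\cap D\neq\emptyset$, and $y_t=0$ otherwise.

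A *survivor* is an item that lies in no negative test. A test is *private* to $v$ if $v$ is its only faulty item. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

The relaxation of [2] is

$$\min\sum_j x_j\quad\text{such that}\quad 0\le\mathbf x\le1,\quad (A\mathbf x)_t\ge1\ \text{ if }y_t=1,\quad (A\mathbf x)_t=0\ \text{ if }y_t=0.\tag{1}$$

The *LP decoder* returns the support of an optimal solution. Ties may be broken by any rule that depends only on $A$ and $\mathbf y$.

### 2.1. Required number of tests

By [3, Theorems 1.1 and 1.2], the threshold over all designs and all decoders is

$$M_{\inf}=\max\Big\{\frac{\theta}{\ln^22},\frac{1-\theta}{\ln2}\Big\}K\ell .$$

With $(1-\varepsilon)M_{\inf}$ tests the success probability tends to zero. With $(1+\varepsilon)M_{\inf}$ tests a polynomial-time algorithm succeeds w.h.p. The second term is the counting bound. The *rate* of a scheme is $\log_2\binom NK/M$, so the counting bound corresponds to rate 1.

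### 2.2. Recovery algorithms

**Definite defectives.** DD [5] declares an item faulty if it is the only survivor in some test. On the near-constant column weight design, $(1+\varepsilon)\max\{\theta,1-\theta\}K\ell/\ln^22$ tests suffice [6]. This is rate $\ln2\approx0.693$ for $\theta\le1/2$, and it is optimal for $\theta\ge1/2$.

**Linear programming.** An order-optimal bound was given in [2], and explicit constants for related programs in [7]. Aldridge [4] showed that LP succeeds whenever DD does. See [8] for a survey.

### 2.3. Parallels with compressed sensing

Small coherence is a classical hypothesis for basis pursuit [9]. We use the following boolean analogue.

**Definition 1** *For $c>0$, the matrix $A$ is* $c$-incoherent *if*

$$|A_s\cap A_t|\le N^{1-c}/K\quad(s\ne t),\qquad |\partial i\cap\partial j|\le\ell^{1-c}\quad(i\ne j).$$

Useful pools have about $N/K$ items, and useful columns have about $\ell$ ones. The definition asks that overlaps be small on these scales. It places no other restriction on row or column weights.

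**Lemma 1** *Let $M\le KN^{o(1)}$ and let $A$ have independent columns. Suppose that for each fixed $r$, any given column contains any $r$ given tests with probability at most $(N^{o(1)}/K)^r$. Then w.h.p. any two columns share $O(1)$ tests, and $A$ is $c$-incoherent for each fixed $c<\min\{\theta,1-\theta\}$.*

*Proof.* Two columns share $r$ tests with probability at most $(MN^{o(1)}/K^2)^r$, which is below $N^{-3}$ for a large constant $r$. The overlap of two rows is a sum of independent indicators with mean at most $N^{1+o(1)}/K^2$. The Chernoff bound and a union bound finish the proof. $\diamond$

The lemma covers Bernoulli designs of density $\Theta(1/K)$, constant and near-constant column weight designs of weight $\Theta(\ell)$, and the spatially coupled design of [3].

## 3. THE THRESHOLD OF LP RELAXATION

For $q\in[0,1]$ define

$$\gamma(q)=\sup\ \sum_i m_i\Big[q\,s_iw_i-\ln\Big(1+\sum_l m_l\,(e^{s_iw_l}-1)\Big)\Big].\tag{2}$$

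The supremum is over finite families of nonnegative triples $(m_i,s_i,w_i)$. Triples with a zero entry may be dropped without loss. Put

$$a(q)=\ln q\,\ln(1-q),\qquad b(q)=a(q)+\frac{1-q}{q}\,\gamma(q),$$

with $a=b=0$ at $q\in\{0,1\}$.

Here $q$ is the probability that a test is negative. The term $a(q)$ measures what the test contributes by eliminating items. It is familiar from the lower bounds in [10, 3]. The second term of $b(q)$ is the additional gain of LP. In it, $i$ indexes the kinds of items in the test, $w_i$ is a dual weight, and $s_i$ is a Chernoff parameter.

**Lemma 2** *The supremum in (2) may be restricted to families with $\sum_im_i\le q$. Moreover $0\le\gamma(q)\le q^2$, and $\gamma(q)/q$ extends continuously to $[0,1]$.*

*Proof.* Sort the triples by decreasing $w_i$, and lay them along the half-line $u>0$ on intervals of length $m_i$. Then (2) is an integral over $u$. With $y=s(u)w(u)$, its integrand is at most

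$$qy-\ln\big(1+u(e^y-1)\big).\tag{3}$$

For $u\ge q$ this is nonpositive, because $e^{qy}\le1+q(e^y-1)$. Deleting those points only increases the integrand elsewhere, which proves the first claim.

For $u<q$, the supremum of (3) over $y$ is the binary divergence $\mathrm{KL}(q\|u)$. Its integral over $(0,q)$ is $q+(1-q)\ln(1-q)\le q^2$. Finally, $\gamma$ is a finite supremum of affine functions on $[0,1]$. It is thus convex and lower semicontinuous, and hence continuous. $\diamond$

Let $\mathcal H$ be the convex hull of the curve $\{(a(q),b(q)):0\le q\le1\}$, and set

$$\mu(\theta)=\min_{(\bar a,\bar b)\in\mathcal H}\max\Big\{\frac\theta{\bar a},\frac{1-\theta}{\bar b}\Big\},\qquad M_{\rm LP}=\mu(\theta)\,K\ell .$$

**Theorem 1** *Fix $\theta,\varepsilon\in(0,1)$ and $c>0$.*

*(i) On every sequence of $c$-incoherent matrices with $M\le(1-\varepsilon)M_{\rm LP}$, w.h.p. $\mathbf x^*$ is not an optimal solution of (1), and the LP decoder does not return $D$.*

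*(ii) If $c<\min\{\theta,1-\theta\}$, there are $c$-incoherent matrices with $M\le(1+\varepsilon)M_{\rm LP}$ on which w.h.p. $\mathbf x^*$ is the unique optimal solution of (1).*

**Corollary 1** *Let $C=\max_qb(q)/\ln2$. Then $0.767<C<0.8$, and:*

*(a) for $\theta\le0.43$, the best rate of LP over incoherent designs is exactly $C$;*

*(b) for $\theta\le0.46$, the ratio $M_{\rm LP}/M_{\inf}$ is a constant greater than 1;*

*(c) for $\theta\ge0.475$, we have $M_{\rm LP}=M_{\inf}$.*

## 4. LOWER BOUND FOR EVERY INCOHERENT DESIGN

We prove Theorem 1(i). Throughout, $M=O(K\ell)$ and $\delta=\varepsilon\theta(1-\theta)/10$.

### 4.1. Preparations

The first reductions follow [3]. Let $p=(1-1/\ell)K/N$ and $\pi=p/(1-p)$. Let $S$ contain each item independently with probability $p$. W.h.p. $|S|\le K-K/(2\ell)$, and we obtain $D$ by adding uniformly random items to $S$.

Suppose that $\mathbf x$ is feasible for the outcomes of $S$ and has value below $|S|$. Then $\min\{\mathbf 1,\mathbf x+\mathbf 1_{D\setminus S}\}$ is feasible for the outcomes of $D$ and has value below $K$. So it is enough to beat $\mathbf 1_S$.

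W.h.p. every test with $p|A_t|>3\ell$ contains two members of $S$. Such a test excludes no item and has slack at $\mathbf 1_S$. We discard these tests, and also the empty ones. For the others write

$$S_t=S\cap A_t,\qquad q_t=(1-p)^{|A_t|}.$$

Then $\mathbb P(S_t=\{v\})=\pi q_t$ for each $v\in A_t$, and $\pi|A_t|=-(1+o(1))\ln q_t$.

Let $r=\lceil1/(p\ell^2)\rceil$. An item is *regular* if it lies in at most $\ell^3$ tests, and in no test of size below $r$. By double counting, only $O(N/\ell)$ items are not regular.

The point $\frac1M\sum_t(a(q_t),b(q_t))$ lies in $\mathcal H$, since discarded tests can be counted as $(0,0)$. By the definition of $\mu$, at least one of the following holds:

$$\sum_ta(q_t)\le(1-\varepsilon)\theta K\ell,\tag{4}$$

$$\sum_tb(q_t)\le(1-\varepsilon)(1-\theta)K\ell.\tag{5}$$

### 4.2. Weighted survivors

Put $B=\ell^8$. A *tilt* for a regular item $j$ is a family of functions $f_{jt}$, $t\in\partial j$, from the subsets of $A_t$ to $[0,B]$, such that

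$$f_{jt}(\emptyset)=0,\qquad\mathbb Ef_{jt}(S_t)=1.$$

Its *cost* is $\sum_{t\in\partial j}\mathbb E[f_{jt}\ln f_{jt}]$, a sum of nonnegative terms. The tilts of cost at most $L$ form a compact convex set.

Fix $L\le(1-2\delta)\ell$. Given a tilt of cost at most $L$, set

$$Z_j=\prod_{t\in\partial j}f_{jt}(S_t)$$

if this product is at most $e^{L+\delta\ell}$ and no member of $S$ lies in two tests of $j$. Otherwise set $Z_j=0$. Only survivors of $S$ can have $Z_j>0$. We estimate the moments of $Z_j$ by comparison with independent tests.

**Lemma 3** *Let $U$ be a set of at most $2\ell^3$ tests, and call an item* shared *if it lies in two or more of them. For $t\in U$, let $F_t\ge0$ satisfy $\mathbb EF_t(S_t)\le1$, and let $F_t(X)\le B$ whenever $X$ contains a shared item. Let $S'_t$, $t\in U$, be mutually independent, with $S'_t$ distributed as $S_t$. Then, for large $N$ and any $[0,1]$-valued function $\chi$,*

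$$\mathbb E\Big[\mathbf 1\{\text{no member of }S\text{ is in three tests of }U\}\prod_tF_t(S_t)\Big]\le1+N^{-c/2},$$

$$\mathbb E\Big[\mathbf 1\{S\text{ has no shared item}\}\,\chi((S_t))\prod_tF_t(S_t)\Big]\ge\mathbb E\Big[\chi((S'_t))\prod_tF_t(S'_t)\Big]-N^{-c/2}.$$

*Proof.* By incoherence, the expected number of shared items in each $S_t$ is at most $\omega=2\ell^3N^{-c}$.

Condition on the set $W$ of shared items in $S$. The tests are then independent. A test that misses $W$ contributes a factor at most $1/(1-\omega)$. On the event in the first bound, at most $2|W|$ tests meet $W$, and each contributes at most $B$. The first bound follows from $\mathbb EB^{2|W|}\le\exp(2\ell^3\omega B^2)$.

A configuration without shared items is at least as likely for $(S_t)$ as for $(S'_t)$. Indeed, the absence of a shared item is paid for once in the former and repeatedly in the latter. The remaining configurations contribute at most $2\ell^3\omega B$ to the expectation for $(S'_t)$. This gives the second bound. $\diamond$

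**Lemma 4** *Let $\tau=\exp(-\ell^{1/3})$. For large $N$ and distinct items $i,j$ with tilts of cost at most $L$,*

$$\mathbb EZ_j\ge1-\tau,\qquad\mathbb EZ_iZ_j\le(1+\tau)B^{|\partial i\cap\partial j|},\qquad\mathbb EZ_j^2\le(1+\tau)e^{L+\delta\ell}.$$

*Now let $v\in A_t$, and let $i,j\in A_t\setminus\{v\}$ share no test other than $t$ with $v$. Write $\phi_j=f_{jt}(\{v\})$. Conditionally on $S_t=\{v\}$,*

$$\mathbb EZ_j\ge(1-\tau)\phi_j,\qquad\mathbb EZ_iZ_j\le(1+\tau)\phi_i\phi_jB^{|\partial i\cap\partial j|-1},\qquad\mathbb EZ_j^2\le(1+\tau)\phi_je^{L+\delta\ell}.$$

*Proof.* Apply Lemma 3 with $U=\partial j$ or $U=\partial i\cup\partial j$. Take $F_s$ to be the tilt at $s$, or $f_{is}f_{js}/B$ if $s$ is common to $i$ and $j$. For the conditional statements, replace $F_t$ by $\mathbf 1\{S_t=\{v\}\}/(\pi q_t)$. This is allowed because $v$ is not shared.

If $Z_iZ_j>0$, no member of $S$ lies in three tests of $U$. The upper bounds follow, using $Z_j^2\le e^{L+\delta\ell}Z_j$.

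For the lower bounds we must control the truncation. For $x\in[0,B]$ and $\lambda>0$,

$$x^{1+\lambda}-1-(1+\lambda)(x-1)\le\lambda(1+\lambda)B^\lambda(x\ln x-x+1).$$

Both sides vanish to first order at $x=1$, so it suffices to compare second derivatives. Let $\Pi=\prod_sf_{js}(S'_s)$, omitting $s=t$ in the conditional case. With $\lambda=\ell^{-1/2}$ we have $(1+\lambda)B^\lambda=1+o(1)$, and so

$$\mathbb E\big[\Pi\,\mathbf 1\{\Pi>e^{L+\delta\ell}/B\}\big]\le\exp\big(\lambda[(1+\lambda)B^\lambda L-L-\delta\ell+\ln B]\big)\le e^{-\delta\sqrt\ell/2}.$$

Now take $\chi=\mathbf 1\{\Pi\le e^{L+\delta\ell}/B\}$ in Lemma 3. $\diamond$

Suppose that $d\in[0,1]^N$ is supported on items with such tilts, and that $\sum_jd_j\ge\delta N$. A regular item shares a test with at most $3\ell^4/p=N^{1-\theta+o(1)}$ others. By incoherence, $B^{|\partial i\cap\partial j|}=N^{o(1)}$. Also $e^{L+\delta\ell}\le N^{1-\delta}$. Lemma 4 therefore gives

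$$\mathbb E\Big(\sum_jd_jZ_j-\sum_jd_j\Big)^2\le4\tau\Big(\sum_jd_j\Big)^2.\tag{6}$$

### 4.3. The first case: a faulty item is hidden

Assume (4), and take $L=(\theta-2\delta)\ell$. For a regular item $j$, use the tilt $f_{jt}(X)=\mathbf 1\{X\ne\emptyset\}/(1-q_t)$. Its cost is $-\sum_{t\in\partial j}\ln(1-q_t)$.

The average of this expression over all items is $(1+o(1))\sum_ta(q_t)/K$. By Markov's inequality, at least $\delta N$ regular items have cost at most $L$. Let $d$ be their indicator vector.

Members of $S$ have $Z_j\le B$, since $Z_j$ vanishes when such an item is in two tests. So (6) gives $\sum_{j\notin S}d_jZ_j\ge\delta N/2$ w.h.p. As $Z_j\le N^{\theta-\delta}$, there are at least $\delta N^{1-\theta+\delta}/2$ survivors of $S$ outside $S$.

The set $D\setminus S$ consists of at least $K/(2\ell)$ random items. W.h.p. it contains one of these survivors, say $v$, and misses at least $N^\delta$ of them. Then $\mathbf x^*-\mathbf e_v$ is feasible, so $\mathbf x^*$ is not optimal.

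### 4.4. The second case: a fractional solution wins

Assume (5). Take $L=(1-\theta-2\delta)\ell$ and $\eta=\ell^{-3}$. Call a test *crowded* if $q_t<\ell^{-6}$.

We plan to lower each faulty item $v$ in proportion to a number $d_v$, and to cover its private tests with survivors. The next lemma shows that this can be done in expectation.

**Lemma 5** *For large $N$ there are a vector $d\in[0,1]^N$, supported on regular items and with $\sum_jd_j\ge\delta N$, and tilts of cost at most $L$ on its support, such that*

$$\pi\sum_{j\in A_t}d_jf_{jt}(\{v\})\ \ge\ (1+\eta)\,d_v\qquad\text{for all uncrowded }t\text{ and all }v\in A_t.\tag{7}$$

*Proof.* Suppose not.

**Separation.** Consider the vector of differences between the two sides of (7), indexed by $(t,v)$. As $d$ and the tilts vary subject to the other conditions, it ranges over a compact set. This set is convex, because tilts can be averaged with weights proportional to $d_j$. By assumption it misses the nonnegative orthant.

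Hence there are multipliers $q_tw_{tv}\ge0$ for which the weighted sum of the differences is always negative. If the set is empty, take $w=0$. Put $w_{tv}=0$ on crowded tests. Define $w_t(X)=w_{tv}$ if $X=\{v\}$, and $w_t(X)=0$ otherwise. The weighted sum equals

$$\sum_jd_j\Big(\sum_{t\in\partial j}\mathbb E[f_{jt}w_t]-\beta_j\Big),\qquad\text{where }\ \beta_j=(1+\eta)\sum_{t\in\partial j}q_tw_{tj}.$$

It follows that all but fewer than $\delta N$ regular items $j$ have this property:

$$\text{every tilt of cost at most }L\text{ has }\sum_{t\in\partial j}\mathbb E[f_{jt}w_t]<\beta_j.\tag{8}$$

**Truncation.** In each test of size at least $r$, lower the $r-1$ largest weights $w_{tv}$ to the value of the $r$-th largest. This changes the weights of at most $Mr=o(N)$ items. For every other item, $\beta_j$ is unchanged and the left side of (8) does not grow. So (8) holds with the new weights on a set $J$ of at least $(1-\delta-o(1))N$ regular items.

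**Exponential tilts.** For $s\ge0$ let

$$\Lambda_t(s)=\ln\mathbb E\big[\mathbf 1\{S_t\ne\emptyset\}e^{sw_t(S_t)}\big],\qquad f^s_t(X)=\mathbf 1\{X\ne\emptyset\}\,e^{sw_t(X)-\Lambda_t(s)}.$$

In an uncrowded test of size at least $r$, the largest weight occurs on a nonempty set with probability at least $r\pi q_t\ge\ell^{-8}$. Hence $f^s_t\le B$. In a crowded test $f_t^s\le2$.

Fix $j\in J$ and put $H=\sum_{t\in\partial j}\Lambda_t$. The functions $f_t^s$ form a tilt for $j$. Its cost is $sH'(s)-H(s)$, and the left side of (8) equals $H'(s)$. We claim that some $s_j\ge0$ satisfies

$$s_j\beta_j-H(s_j)\ge L.\tag{9}$$

If the cost exceeds $L$ at $s=0$, take $s_j=0$. If the cost equals $L$ at some $s$, then $H'(s)<\beta_j$ by (8), and this $s$ works. Otherwise the cost is always below $L$. The limit of $f^s$ as $s\to\infty$ is then a tilt of cost at most $L$. By (8), $\lim H'(s)<\beta_j$, so every large $s$ works.

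**Summation.** With $m_t=\pi q_t/(1-q_t)$ we have

$$\Lambda_t(s)=\ln(1-q_t)+\ln\Big(1+\sum_{v\in A_t}m_t(e^{sw_{tv}}-1)\Big).$$

Multiply (9) by $\pi$, sum over $j\in J$, and group the terms by test. Dropping the items $v\notin J$ from the last logarithm only increases the result. In test $t$ we then find the objective of (2) for the triples $(m_t,s_j,w_{tj})$, $j\in A_t\cap J$. Thus

$$\pi|J|L\le\sum_{t:\,|A_t|\ge r}\Big[-\pi|A_t|\ln(1-q_t)+\frac{1-q_t}{q_t}\,\gamma\big((1+\eta)q_t\big)\Big].$$

Here $(1+\eta)q_t\le(1+\eta)e^{-1/\ell^2}\le1$. By the uniform continuity of $\gamma(q)/q$, the right side is at most $\sum_tb(q_t)+o(K\ell)$. The left side is at least $(1-\theta-3\delta-o(1))K\ell$. This contradicts (5). $\diamond$

We now turn (7) into a feasible solution. Put

$$z_j=\pi d_jZ_j\le2N^{-\delta},\qquad V=p\sum_jd_j\ge\delta K/2.$$

By (6) and Chebyshev's inequality, w.h.p.

$$V/2\le\sum_jz_j\le(1+\eta/8)V,\qquad\sum_{v\in S}d_v\ge(1-\eta/8)V.\tag{10}$$

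Call $v\in S$ *covered* if $d_v\ge\ell^{-4}$ and $(A\mathbf z)_t\ge(1+\eta/2)d_v$ for every test with $S_t=\{v\}$.

Fix an uncrowded test $t$ and an item $v\in A_t$ with $d_v\ge\ell^{-4}$, and condition on $S_t=\{v\}$. Let $J'$ be the set of items of $A_t\setminus\{v\}$ that share no other test with $v$. It omits at most $1+\ell^3N^{1-c}/K$ items of $A_t$, each contributing at most $\pi B$ to (7). Therefore

$$m'=\pi\sum_{j\in J'}d_j\phi_j\ge(1+3\eta/4)\,d_v.$$

Let $X=\sum_{j\in J'}z_j$, and apply the conditional part of Lemma 4. Each regular $j$ shares a second test with at most $\ell^3N^{1-c}/K$ items of $A_t$. Such pairs contribute at most $m'N^{-c+o(1)}$ to $\mathbb EX^2$. The diagonal contributes $O(m'N^{-\delta})$. Since $m'\ge\ell^{-4}$, we obtain

$$\mathbb E(X-m')^2\le4\tau m'^2.$$

Hence $(A\mathbf z)_t<(1+\eta/2)d_v$ has conditional probability $O(\tau/\eta^2)$.

The expected number of crowded tests with $|S_t|=1$ is at most $M\cdot4\ell\cdot\ell^{-6}=O(K\ell^{-4})$. So the sum of $d_v$ over the uncovered members of $S$ has expectation

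$$O(K\ell^{-4})+O(M\tau/\eta^2)=o(\eta V).$$

With (10), w.h.p. $\sum_{v\text{ covered}}d_v\ge(1-\eta/4)V$. For small $h>0$ consider

$$\mathbf x=\mathbf 1_S+h\Big(\mathbf z-(1+\eta/2)\sum_{v\text{ covered}}d_v\mathbf e_v\Big).$$

This vector is nonnegative and supported on survivors of $S$. Tests with two members of $S$ have slack, and the left side of (1) does not decrease on tests with one. The objective changes by at most

$$hV\big[(1+\eta/8)-(1+\eta/2)(1-\eta/4)\big]<0.$$

Capping the entries at 1 preserves feasibility. Thus $\mathbf 1_S$ is not optimal, and neither is $\mathbf x^*$. Also, (10) and $z_j\le2N^{-\delta}$ give $\Omega(KN^\delta)$ survivors, so at least $N^\delta$ of them lie outside $D$.

### 4.5. Rounding does not help

In both cases, w.h.p. $\mathbf x^*$ is not optimal and there are at least $N^\delta$ non-faulty survivors. Suppose that the decoder still returns $D$. Then some optimal solution is supported on $D$ and has an entry $x_v<1$ with $v\in D$. This $v$ has no private test.

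Exchanging $v$ for any non-faulty survivor gives another $K$-set with the same outcomes. So $D$ is one of at least $N^\delta$ equally likely sets with these outcomes, of which the decoder returns only one. The event therefore has probability at most $N^{-\delta}$. This proves Theorem 1(i). $\diamond$

## 5. A DESIGN THAT MEETS THE BOUND

We prove Theorem 1(ii) with a dual witness, a method that comes from LP decoding of codes [11]. The chain of item groups is the spatial coupling idea, used for group testing in [3]. Bazzi, Ghazi and Urbanke [12] compared coupled LDPC ensembles with their graph covers, and found no gain for LP decoding, by bounding the weights of a dual witness. In our witness the weights vary geometrically along the chain.

**Lemma 6** *Let $\mathbf u\ge0$ be supported on private tests, and call $\sigma_j=\sum_{t\in\partial j}u_t$ the* score *of item $j$. Suppose that, for some $\Theta>0$, all faulty items have score at least $\Theta$ and all other survivors have score below $\Theta$. Then $\mathbf x^*$ is the unique optimal solution of (1).*

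*Proof.* A feasible $\mathbf x$ is supported on survivors, and

$$\sum_j\sigma_jx_j=\sum_tu_t(A\mathbf x)_t\ge\sum_tu_t=\sum_{v\in D}\sigma_v.$$

Hence

$$\Theta\sum_{v\in D}(1-x_v)\le\sum_{v\in D}\sigma_v(1-x_v)\le\sum_{j\notin D}\sigma_jx_j\le\Theta\sum_{j\notin D}x_j.$$

This says that $\sum_jx_j\ge K$. Equality forces $x_j=0$ outside $D$, and then $\mathbf x=\mathbf x^*$. $\diamond$

### 5.1. The design

By the definition of $\mu$, there are finitely many $q_k\in(0,1)$ and $\alpha_k>0$ with

$$\sum_k\alpha_k\le(1+\varepsilon/2)\mu,\qquad\sum_k\alpha_ka(q_k)>\theta,\qquad\sum_k\alpha_kb(q_k)>1-\theta.$$

For each $k$, choose a nearly optimal family $(m_{ki},s_{ki},w_{ki})$ for $\gamma(q_k)$, with $\sum_im_{ki}\le q_k$. Put $\lambda_{ki}=m_{ki}(1-q_k)/q_k$. These numbers sum to at most $1-q_k<-\ln q_k$. Add an index $i=0$ with $s_{k0}=w_{k0}=0$, and choose $\lambda_{k0}>0$ so that $\sum_i\lambda_{ki}=-\ln q_k$. Define

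$$\psi_k(s)=1-q_k+q_k\sum_l\lambda_{kl}(e^{sw_{kl}}-1),\qquad\beta=\sum_{k,i}\alpha_k\lambda_{ki}q_ks_{ki}w_{ki}.$$

Then $\beta-\sum_{k,i}\alpha_k\lambda_{ki}\ln\psi_k(s_{ki})$ is as close as we wish to $\sum_k\alpha_kb(q_k)$.

By continuity we may perturb all the $s_{ki}$, including $s_{k0}$, to integer powers $\rho^{n_{ki}}$ of a single number $\rho>1$. For some new constant $\delta\in(0,1)$ we then have

$$\sum_k\alpha_ka(q_k)\ge\theta+2\delta,\qquad\beta-\sum_{k,i}\alpha_k\lambda_{ki}\ln\psi_k(s_{ki})\ge1-\theta+2\delta.\tag{11}$$

Let $n=\max|n_{ki}|$, and choose a large constant $R$. Set $\beta'=\beta+1$ and $\zeta=\delta\rho^{-R}$, and choose a small constant $\xi\le\zeta/(4\beta')$. We ignore rounding to integers, which affects only lower-order terms.

Split the items into equal groups $I_1,\dots,I_R$. There are two kinds of tests. All draws below are uniform, independent, and made with replacement.

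**Main tests.** For each $k$ and each $h\in\{1-n,\dots,R+n\}$ there is a class $T_{kh}$ of $\alpha_kK\ell/R$ tests. For each pair $(k,i)$, an item of $I_g$ draws $\alpha_k\lambda_{ki}\ell$ tests from $T_{k,\,g-n_{ki}}$ and joins them. We say that these draws have *role* $i$.

**Balancing tests.** For each $g$ there is a class of $\xi K\ell/R$ tests. Every item of $I_g$ draws $\xi^2\ell$ of them and joins them.

The number of tests is $\big((1+2n/R)\sum_k\alpha_k+\xi\big)K\ell$. This is at most $(1+\varepsilon)M_{\rm LP}$ when $R$ is large and $\xi$ is small. Lemma 1 applies to the design. By the same union bound, w.h.p. every item has only $O(1)$ repeated draws.

### 5.2. The witness

W.h.p. each group has $(1+o(1))K/R$ faulty items, and we condition on such a set $D$. Role $i$ is *present* in $T_{kh}$ if $1\le h+n_{ki}\le R$. Let

$$q_{kh}=\exp\Big(-\sum_{i\text{ present}}\lambda_{ki}\Big)\ge q_k.$$

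As in [6], the bounded differences inequality gives the following with probability $1-N^{-\omega(1)}$.

- A fraction $q_{kh}+o(1)$ of the tests in $T_{kh}$ receive no faulty draw.
- For each present role $i$, a fraction $\lambda_{ki}q_{kh}+o(1)$ receive exactly one faulty draw, of that role.
- A fraction $e^{-\xi}+o(1)$ of each balancing class receive no faulty draw.

The same estimates hold if any one faulty item is left out.

Give weight only to tests with exactly one faulty draw. In $T_{kh}$, if that draw has role $i$, the weight is $\rho^{-h}w_{ki}\,q_k/q_{kh}$. In the balancing class of $I_g$ it is $(\beta'-\rho^{-g}\beta)/\xi^2$. All weights are $O(1)$.

**Faulty items.** Fix a faulty $v\in I_g$, and reveal the other faulty columns. A draw of $v$ is *free* if its test contains no other faulty item. The draws of $v$ are independent, and each is free with probability $q_{kh}+o(1)$ or $e^{-\xi}+o(1)$, according to its class.

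Up to $O(1)$ for repetitions, the score of $v$ is a sum of bounded independent terms. The main tests contribute $(\rho^{-g}\beta+o(1))\ell$ in expectation. The balancing tests contribute $(e^{-\xi}+o(1))(\beta'-\rho^{-g}\beta)\ell$. The total mean is at least $(\beta'-\zeta/4-o(1))\ell$.

Call $v$ *weak* if its score is below $(\beta'-\zeta/2)\ell$. By Hoeffding's and Markov's inequalities, w.h.p. at most $KN^{-\delta_1}$ items are weak, for a constant $\delta_1>0$.

Let $Y$ be the number of free main draws of $v$. For $x>0$,

$$\mathbb Ee^{-xY}\le\prod_{k,i}\big(1-q_k+e^{-x}+o(1)\big)^{\alpha_k\lambda_{ki}\ell}.$$

By (11), $\prod_{k,i}(1-q_k)^{\alpha_k\lambda_{ki}\ell}\le N^{-\theta-2\delta}$. Taking $x$ large and then $\delta_2>0$ small gives $\mathbb P(Y\le\delta_2\ell)\le N^{-\theta-\delta}$. So w.h.p. every faulty item has at least $\delta_2\ell-O(1)$ private tests.

**Other items.** Now fix all the faulty columns, and with them the weights. The other columns remain independent. Call a non-faulty $j\in I_g$ *suspect* if it is a survivor and its score from the main tests is at least $(\rho^{-g}\beta-\zeta)\ell$. A non-faulty survivor that is not suspect has total score at most $(\beta'-\zeta)\ell$.

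Consider one draw of $j$ with role $i$ in $T_{kh}$, so that $\rho^{g-h}=s_{ki}$. If it lands on test $t$, then

$$\mathbb E\big[y_te^{\rho^gu_t}\big]=1-q_{kh}+q_{kh}\sum_{l\text{ present}}\lambda_{kl}\big(e^{s_{ki}w_{kl}q_k/q_{kh}}-1\big)+o(1)\le\psi_k(s_{ki})+o(1).$$

The inequality uses $q_{kh}\ge q_k$ and the convexity of the exponential. The Chernoff bound, (11) and $\rho^g\zeta\le\delta$ give

$$\mathbb P(j\text{ is suspect})\le N^{-(1-\theta)-\delta+o(1)}.$$

Fixing one draw of $j$ changes this bound by a constant factor. A union bound over the draws of $j$ and the tests of a faulty item $v$ then gives

$$\mathbb P(j\text{ is suspect and shares a test with }v)\le N^{-1-\delta+o(1)}.$$

These events are independent over $j$. So w.h.p. each faulty item shares a test with only $O(1)$ suspects. By Lemma 1, only $O(1)$ of its tests contain a suspect.

**Two corrections.** First, add $2\beta'/\delta_2$ to the weight of every private test of a weak item. These tests are determined by the faulty columns, and they form a fraction at most $N^{-\delta_1+o(1)}$ of each class. W.h.p. each non-faulty item lies in $O(1)$ of them. Second, reset to zero the weight of every test that contains a suspect.

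Every faulty item now has score at least $(\beta'-\zeta/2)\ell-O(1)$. Suspects have score zero. All other non-faulty survivors have score at most $(\beta'-\zeta)\ell+O(1)$. Lemma 6 applies with $\Theta=(\beta'-3\zeta/4)\ell$.

Thus w.h.p. the random matrix is $c$-incoherent and $\mathbf x^*$ is the unique optimum. Averaging gives a fixed matrix, and proves Theorem 1(ii). $\diamond$

## 6. NUMERICAL EVALUATION

We have no closed form for $\gamma$, but it can be bounded closely. The single triple with $m=0.12$ and $e^{sw}=22/3$ gives

$$\gamma(1/2)\ge0.12\,\mathrm{KL}(\tfrac12\|0.12)>0.0517,\qquad b(1/2)>0.5321.\tag{12}$$

**Lemma 7** *For $0<q<1$,*

$$\gamma(q)\le\frac{e^{4q}-1}{100}+e^{-6.25(1-q)/q}.$$

*Proof.* Split a family of positive triples according to whether $qs_iw_i>6.25$. Removing the cross terms between the two parts only increases (2), so we may bound them separately.

For the part with $qs_iw_i>6.25$, put $u_0=e^{-6.25(1-q)/q}$. Expression (3) is nonpositive for $u\ge q$, and is at most $\ln(u_0/u)$ for $u<q$. This part therefore contributes at most $u_0$.

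For the other part, write

$$\sigma_i=\sqrt{s_iw_i},\qquad X_i=\sum_lm_l(e^{s_iw_l}-1),\qquad g_i=e^{2\sqrt q\,\sigma_i}-1,\qquad Q=\sum_i\frac{m_ig_i^2}{X_i}.$$

Let $c_n=\sum_im_i(g_i/X_i)\sigma_i^n$. Expanding the exponentials and using Cauchy–Schwarz,

$$Q=\sum_{n\ge1}\frac1{n!}\Big(\sum_im_i\frac{g_i^2}{X_i^2}s_i^n\Big)\Big(\sum_lm_lw_l^n\Big)\ge\sum_{n\ge1}\frac{c_n^2}{n!}.$$

On the other hand,

$$Q=\sum_{n\ge1}\frac{(2\sqrt q)^nc_n}{n!}\le(e^{4q}-1)^{1/2}\Big(\sum_{n\ge1}\frac{c_n^2}{n!}\Big)^{1/2}.$$

Hence $Q\le e^{4q}-1$. It remains to show that, with $F=(e^{2z}-1)/10$,

$$\ln(1+X)+F^2/X\ge z^2\qquad\text{for }X>0,\ 0\le z\le2.5.\tag{13}$$

Indeed, (13) with $z=\sqrt q\,\sigma_i$ bounds this part by $Q/100$.

For $z\le0.5$, the left side of (13) is at least

$$2\ln(1+F)\ge1.8F\ge0.36z(1+z)\ge z^2.$$

For larger $z$, fix $\nu\in(0,1)$. The weighted AM–GM inequality gives $\ln(1+X)\ge\nu\ln(X/\nu)-(1-\nu)\ln(1-\nu)$. Minimizing over $X$, the left side of (13) is at least

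$$G_\nu(z)=2\nu\ln(F/\nu)+\nu-(1-\nu)\ln(1-\nu).$$

The function $G_\nu(z)-z^2$ is concave in $z$, so it suffices to check the endpoints below. $\diamond$

| $\nu$ | interval of $z$ | $G_\nu-z^2$ at the left end | $G_\nu-z^2$ at the right end |
|---|---|---|---|
| 0.25 | $[0.5,\,0.9]$ | 0.028 | 0.007 |
| 0.50 | $[0.9,\,1.4]$ | 0.046 | 0.014 |
| 0.95 | $[1.4,\,2.5]$ | 0.063 | 0.059 |

*Proof of Corollary 1.* Put $x=(1-q)/q$. Lemma 7 gives

$$b(q)-a(q)\le\frac{x(e^{4q}-1)}{100}+xe^{-6.25x}.$$

The first term is unimodal in $q$, with its maximum near $0.64$, and stays below $0.068$. The second stays below $0.059$, and increases with $q$ up to $0.86$. The function $a$ has its maximum $\ln^22$ at $q=1/2$, and decreases afterwards.

Cut $[0,1]$ at $0.55$, $0.58$, $0.62$, $0.66$ and $0.72$, and bound each term separately on each piece. This gives $b(q)<0.554$ throughout. Together with (12) we obtain $0.767<C<0.8$.

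At a maximizer of $b$ we have $b>0.532$ and $a\ge b-0.127$, so $a/(a+b)>0.43$. For $\theta\le0.43$ it follows that $\mu=(1-\theta)/\max b$, which is (a).

For $\theta\le0.46$, the bound $\mu>(1-\theta)/0.554$ exceeds both terms in $M_{\inf}/(K\ell)$, which is (b).

For $\theta\ge0.475$, (12) gives $(1-\theta)/b(1/2)\le\theta/\ln^22$. Since $a\le\ln^22=a(1/2)$, we get $\mu=\theta/\ln^22$, which is (c). $\diamond$

## 7. CONCLUSION

We found the exact threshold of the noiseless LP relaxation over incoherent pooling matrices, for every sparsity exponent in $(0,1)$. In the sparse regime, its capacity over this class lies strictly between the DD rate $\ln 2$ and the counting bound.

The lower bound uses both overlap conditions, and we do not claim that the same constant holds without them. Whether a matrix with large overlaps can bring (1) all the way to the counting bound remains open. It would also be interesting to find the corresponding formula for the noisy relaxation of [2], optimized over designs.

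## 8. REFERENCES

[1] R. Dorfman, "The detection of defective members of large populations," *Annals of Mathematical Statistics*, vol. 14, no. 4, pp. 436–440, 1943.

[2] D. Malioutov and M. Malyutov, "Boolean compressed sensing: LP relaxation for group testing," in *IEEE ICASSP*, 2012, pp. 3305–3308.

[3] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combinatorics, Probability and Computing*, 2021. arXiv:1911.02287.

[4] M. Aldridge, "On the optimality of some group testing algorithms," in *IEEE ISIT*, 2017, pp. 3085–3089.

[5] M. Aldridge, L. Baldassini, and O. Johnson, "Group testing algorithms: Bounds and simulations," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, pp. 3671–3687, 2014.

[6] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inf. Theory*, 2019. arXiv:1612.07122.

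[7] C. L. Chan, S. Jaggi, V. Saligrama, and S. Agnihotri, "Non-adaptive group testing: Explicit bounds and novel algorithms," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, pp. 3019–3035, 2014.

[8] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Foundations and Trends in Communications and Information Theory*, vol. 15, no. 3–4, pp. 196–392, 2019.

[9] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization," *Proc. Natl. Acad. Sci. USA*, vol. 100, no. 5, 2003.

[10] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[11] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

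[12] L. Bazzi, B. Ghazi, and R. Urbanke, "Linear programming decoding of spatially coupled codes," *IEEE Trans. Inf. Theory*, 2014. arXiv:1301.6410.
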